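\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dm}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{A short proof of the free energy formula for black box work extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In black box work extraction, one protocol must charge a battery from every state in a given set. Watanabe and Takagi characterized this task by composite hypothesis testing and expressed its asymptotic rate as a minimized free energy. We give a short proof of this characterization, including their quantum Stein's lemma for pinched states. The proof applies to identical, noninteracting, finite-dimensional systems and to every sequence of black boxes closed under partial traces and under conditioning on measurement outcomes. A single minimization, carried out after pinching, yields an observable that commutes with the Hamiltonian and works for the whole box. A single trace identity turns the resulting test into a thermal operation. The rates under Gibbs-preserving, Gibbs-preserving covariant, and thermal operations then follow from textbook entropy inequalities, with no use of an earlier Stein's lemma, a minimax theorem, representation theory, or tomography.
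\end{abstract}
\maketitle

\paragraph{Introduction.---}

The work that can be drawn from many copies of a known quantum state is governed by its free energy, that is, by its relative entropy to the Gibbs state~\cite{BHORS}. For a single copy, the corresponding quantity comes from hypothesis testing~\cite{HO,WW,Gour}. The protocols behind these results are designed for the state at hand.

Watanabe and Takagi~\cite{WT} asked how much work can be guaranteed when the state is only known to lie in a set, called a black box. They identified the one-shot answer with a composite hypothesis testing divergence, and showed that the asymptotic rate is the regularized minimum of the free energy over the convex hull of the box. They proved the asymptotic formula for Gibbs-preserving and Gibbs-preserving covariant operations under four closure conditions on the boxes, and for thermal operations when the box consists of finitely many i.i.d.\ states.

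The difficulty lies in the asymptotic formula, which Ref.~\cite{WT} proves separately for each class. For Gibbs-preserving operations it imports the composite Stein's lemma of Ref.~\cite{BDS}. For covariant operations it combines the Stein's lemma for restricted measurements and a minimax theorem from Ref.~\cite{BHLP}, a reduction to permutation-invariant states, and an estimate of their measured relative entropy~\cite{BBH}. For thermal operations it develops tomography by incoherent measurements, runs the protocol of Ref.~\cite{BHORS}, and shows that the conditioning can be done thermally.

Other routes are available for various families of boxes. The quantum Sanov theorem handles i.i.d.\ boxes~\cite{Bjelakovic}. Schur--Weyl duality gives tests for tensor-product boxes~\cite{Notzel}, thermal operations for arbitrary i.i.d.\ boxes~\cite{WT2} and, together with de Finetti measures, tests for permutation-closed classes of correlated sources~\cite{BL}. The equipartition theorem of Ref.~\cite{FFF} works through measured divergences and assumes closure under tensor products, which i.i.d.\ boxes generally lack. Ref.~\cite{GLHL} treats tensor-product boxes in the harder setting of the generalized quantum Stein's lemma.

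Here we prove the formula for all three classes from two elementary lemmas. Lemma~\ref{lem:observable} obtains a measurement that is good for the whole box from the first-order condition of one minimization. Markov's inequality then gives the pinched Stein's lemma. Lemma~\ref{lem:thermal} converts the resulting test into a thermal operation by comparing two ranks. We recover Theorems~2--4, 6 and 8 and Lemma~5 of Ref.~\cite{WT}, along with the more general versions in its Appendix~C. The rates require no permutation symmetry of the boxes, and thermal operations are covered in the same generality as the other two classes. We do not treat the extension to general resource theories in Appendix~F of Ref.~\cite{WT}.

Several of the ideas are borrowed. Pinching blocks of systems is due to Hiai and Petz~\cite{HP}, and the first-order condition is that of Csisz\'ar's information projection~\cite{Csiszar}. The closest argument is the classical one of Brand\~ao, Harrow, Lee, and Peres~\cite{BHLP}, who sum the log-likelihood ratio of a minimizer along adaptively chosen samples. Our simplification is to run this argument directly on operators, so that the separate search for a good measurement disappears. That incoherent tests can be realized by thermal operations is also known. It goes back to the bath of Gibbs copies of Janzing \emph{et al.}~\cite{Janzing} and to dimension counting in energy shells~\cite{HO}; see also Ref.~\cite{Shiraishi}. Tests have recently been implemented thermally for known states~\cite{WRTT} and for unknown Gibbs states of spin chains~\cite{MWT}. Our contribution at this step is the trace identity~\eqref{eq:rank}, which makes any estimate of the dimensions unnecessary.

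\paragraph{Thermodynamic operations.---}

The system has dimension $d<\infty$, Hamiltonian $H$, and Gibbs state $\tau=e^{-\beta H}/\Tr e^{-\beta H}$, where $0<\beta<\infty$. On $n$ systems, the Hamiltonian is the sum $H^{\times n}$ of the individual ones and the Gibbs state is $\tau^{\otimes n}$. Logarithms are natural, and $D(\rho\|\tau)=\Tr[\rho(\log\rho-\log\tau)]$.

A \emph{Gibbs-preserving operation} (GPO) is a channel that sends the Gibbs state of its input to that of its output. It is a \emph{Gibbs-preserving covariant operation} (GPC) if it also intertwines the two time evolutions. A \emph{thermal operation} (TO) adds a bath in its Gibbs state, applies a unitary commuting with the total noninteracting Hamiltonian, and discards everything but the output subsystem. We have ${\rm TO}\subset{\rm GPC}\subset{\rm GPO}$.

An operator is \emph{incoherent} if it commutes with the Hamiltonian of the system on which it acts. If $P_1,\dots,P_v$ are the spectral projectors of that Hamiltonian, the \emph{pinching channel} is $\mP(\rho)=\sum_jP_j\rho P_j$.

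\paragraph{Composite hypothesis testing.---}

A \emph{test} is an operator $0\le M\le I$. For a set $\mS$ of states and $0\le\ve<1$, call $M$ \emph{feasible} if $\Tr[\rho M]\ge1-\ve$ for all $\rho\in\mS$, and put
\begin{equation}
D_H^\ve(\mS\|\tau)=-\log\min_{M\ \text{feasible}}\Tr[\tau M].
\end{equation}
Feasibility is unchanged when $\mS$ is replaced by its closed convex hull $\mC(\mS)$. Since $\Tr[\mP(\rho)M]=\Tr[\rho\,\mP(M)]$ and $\mP(\tau)=\tau$, restricting the minimum to incoherent tests gives $D_H^\ve(\mP(\mS)\|\tau)$. In particular, $D_H^\ve(\mP(\mS)\|\tau)\le D_H^\ve(\mS\|\tau)$.

\paragraph{Black box work extraction.---}

A \emph{black box} is a nonempty set of states. The battery is a qubit $X$ with energy eigenstates $|0\rangle,|1\rangle$ and Gibbs state $\mu_m=(1-\frac1m)\dm0+\frac1m\dm1$. Preparing $|1\rangle$ counts as work $\beta^{-1}\log m$. The limiting value $m=1$ stands for zero work and is always attainable.

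\begin{defn}[Ref.~\cite{WT}]
For a class $\mathbb O$ of operations, $\beta W^\ve_{\mathbb O}(\mS)$ is the supremum of $\log m$ over those $m$ for which some $\mE\in\mathbb O$, with output the battery of Gibbs state $\mu_m$, satisfies $\langle1|\mE(\rho)|1\rangle\ge1-\ve$ for all $\rho\in\mS$. For boxes $\mS_n$ on $n$ systems, the rate is
\begin{equation}
W_{\mathbb O}(\{\mS_n\})=\lim_{\ve\to+0}\limsup_{n\to\infty}\frac1nW^\ve_{\mathbb O}(\mS_n).
\end{equation}
\end{defn}

Ref.~\cite{WT} assumes that the boxes are topologically closed and are closed under permutations, under partial traces, and under conditioning on measurements of subsystems. We need only the following consequence of the last two conditions.

\begin{defn}\label{def:closed}
A sequence $\{\mS_n\}$ is \emph{closed under conditioning} if, for all $k,n\ge1$ and $\rho\in\mS_{k+n}$,
\begin{enumerate}
\item[(a)] the marginal of $\rho$ on the first $k$ systems lies in $\mS_k$;
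\item[(b)] for every $E\ge0$ on these systems, $\Tr_{1,\dots,k}[(E\otimes I)\rho]$ is a nonnegative multiple of a state in $\mS_n$.
\end{enumerate}
\end{defn}

Every nonempty set $S$ of single-system states gives two examples: the tensor-product boxes $\mS_n^{\rm TP}(S)=\{\rho_1\otimes\dots\otimes\rho_n\mid\rho_i\in S\}$ and the i.i.d.\ boxes $\mS_n^{\rm i.i.d.}(S)=\{\rho^{\otimes n}\mid\rho\in S\}$. Throughout, we write
\begin{equation}
D_n=\min_{\rho\in\mC(\mS_n)}D(\rho\|\tau^{\otimes n}).
\end{equation}

\paragraph{Black box work extraction under Gibbs-preserving and covariant operations.---}

We begin with the one-shot identities. Their proof is essentially that of Refs.~\cite{WW,Gour,WT} in the Heisenberg picture, and is included for completeness. (Proof in Appendix~\ref{app:oneshot}.)

\begin{thm}\label{thm:oneshot}
For every black box $\mS$ and $0\le\ve<1$,
\begin{equation}
\begin{aligned}
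\beta W^\ve_{\rm GPO}(\mS)&=D_H^\ve(\mS\|\tau),\\
\beta W^\ve_{\rm GPC}(\mS)&=D_H^\ve(\mP(\mS)\|\tau).
\end{aligned}
\end{equation}
\end{thm}

The main theorem contains the Stein's lemmas with and without pinching. (Proof in Appendix~\ref{app:stein}.)

\begin{thm}\label{thm:main}
Let $\{\mS_n\}$ be closed under conditioning. Then $R=\lim_{n\to\infty}D_n/n$ exists, and for every $0<\ve<1$,
\begin{equation}\label{eq:stein}
\begin{aligned}
R&\le\liminf_{n\to\infty}\frac1nD_H^\ve(\mP(\mS_n)\|\tau^{\otimes n})\\
&\le\limsup_{n\to\infty}\frac1nD_H^\ve(\mS_n\|\tau^{\otimes n})\le\frac{R}{1-\ve}.
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{eq:rates}
\beta W_{\rm GPO}(\{\mS_n\})=\beta W_{\rm GPC}(\{\mS_n\})=R.
\end{equation}
For $\mS_n^{\rm TP}(S)$, we have $R=\min_{\rho\in\mC(S)}D(\rho\|\tau)$. If the dimension of the span of $\mS_n$ is polynomially bounded, then $R=\lim_n\frac1n\inf_{\rho\in\mS_n}D(\rho\|\tau^{\otimes n})$. In particular, $R=\inf_{\rho\in S}D(\rho\|\tau)$ for $\mS_n^{\rm i.i.d.}(S)$.
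\end{thm}

The obstacle in the lower bound is that one measurement has to serve many states, which commute neither with $\tau$ nor with each other. The following one-shot statement removes it.

\begin{lem}\label{lem:observable}
Let $K$ be a nonempty compact convex set of states of a system with $v$ distinct energies. There is an incoherent Hermitian operator $L$ such that $\Tr[\tau e^L]=1$ and, for every $\rho\in K$,
\begin{equation}
\Tr[\rho L]\ge\min_{\sigma\in K}D(\sigma\|\tau)-\log(2v).
\end{equation}
\end{lem}

Operators with $\Tr[\tau e^L]=1$ are familiar from the variational formula for the measured relative entropy~\cite{BFT,FFF}. Ours is explicit: $L=\log\omega-\log\tau$, where $\omega$ minimizes $D(\cdot\|\tau)$ on $\frac12(\mP(K)+\tau)$. Pinching before minimizing makes $\omega$ commute with $\tau$, and mixing in $\tau$ makes it invertible. The other states need not commute with $\omega$, because the optimality condition is linear in them.

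Measuring $L$ on successive blocks and comparing the sum of the outcomes with a threshold gives the test.

\begin{lem}\label{lem:test}
Let $\{\mS_n\}$ be closed under conditioning, and let $r<\limsup_kD_k/k$. There are incoherent projectors $M_n$ on $n$ systems such that
\begin{equation}
\Tr[\tau^{\otimes n}M_n]\le e^{-nr},\qquad\inf_{\rho\in\mS_n}\Tr[\rho M_n]\to1.
\end{equation}
\end{lem}

\paragraph{Asymptotic black box work extraction under thermal operations.---}

Since $M_n$ already accepts the whole box, a thermal operation has no need to learn the input. It only has to transfer the outcome of the test to the battery. (Proofs in Appendix~\ref{app:thermal}.)

\begin{lem}\label{lem:thermal}
Let $m>1$, and let $\Pi$ be an incoherent projector with $\Tr[\tau\Pi]<1/m$. For every $\delta>0$ there is a thermal operation $\mE$, with a finite bath and with output the battery of Gibbs state $\mu_m$, such that every state $\rho$ satisfies
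\begin{equation}
\langle1|\mE(\rho)|1\rangle\ge\Tr[\rho\Pi]-\delta.
\end{equation}
\end{lem}

\begin{thm}\label{thm:thermal}
If $\{\mS_n\}$ is closed under conditioning, then $\beta W_{\rm TO}(\{\mS_n\})=R$.
\end{thm}

Theorem~8 of Ref.~\cite{WT} is the case $\mS_n=\mS_n^{\rm i.i.d.}(S)$ with $S$ finite. For i.i.d.\ boxes, the finiteness assumption was removed in Ref.~\cite{WT2}.

\paragraph{Black box work extraction at fixed error.---}

Ref.~\cite{WT} writes its Stein's lemmas with an ordinary limit in $n$, taken before $\ve\to+0$. The work rates do not depend on the existence of this inner limit. To recover those statements literally, we show that it exists under the assumptions made there. (Proof in Appendix~\ref{app:fixed}.)

\begin{pro}\label{pro:fixed}
Let $\{\mS_n\}$ be closed under conditioning and under permutations of the systems. For every $0<\ve<1$, both $\frac1nD_H^\ve(\mS_n\|\tau^{\otimes n})$ and $\frac1nD_H^\ve(\mP(\mS_n)\|\tau^{\otimes n})$ converge to $R$.
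\end{pro}

This supplement is the only place where we quote a result on hypothesis testing, namely the strong converse for two known i.i.d.\ states~\cite{ON}. None of the preceding results relies on it.

\paragraph{Conclusion.---}

For black boxes closed under conditioning, one sequence of incoherent projectors attains any rate below the regularized minimum free energy, and each projector can be converted into a thermal operation. This explains why the three classes of operations have the same rate. The correlations created by pinching all $n$ systems never have to be analyzed, because a test built from incoherent block observables is itself incoherent.

The argument uses the product form of the Gibbs state and the polynomial number of energies of a block. It therefore does not cover interacting Hamiltonians, infinite-dimensional systems, or the composite alternative hypotheses of Refs.~\cite{BDS,FFF,GLHL}. The bath in Lemma~\ref{lem:thermal} is large, and we have not tried to reduce its size.

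\clearpage
\onecolumngrid
\appendix

\begin{center}
{\large\bf Appendices}
\end{center}

We use three textbook facts~\cite{NC,Lindblad}. First, relative entropy does not increase under a measurement. Second, the bounds on the entropy of a mixture of $J$ states give
\begin{equation}\label{eq:mix}\tag{M}
\sum_jp_jD(\rho_j\|\tau)-\log J\le D\Big(\sum_jp_j\rho_j\Big\|\tau\Big)\le\sum_jp_jD(\rho_j\|\tau).
\end{equation}
Third, subadditivity of the entropy gives
\begin{equation}\label{eq:super}\tag{S}
D(\rho_{AB}\|\tau_A\otimes\tau_B)\ge D(\rho_A\|\tau_A)+D(\rho_B\|\tau_B).
\end{equation}
Gibbs states are invertible, so $D(\cdot\|\tau)$ is continuous and $0\le D_n\le n\|\log\tau\|$. For a Hermitian operator $Y$, we write $\{Y\ge y\}$ and $\{Y<y\}$ for the corresponding spectral projectors.

\section{One-shot black box work extraction (Proof of Theorem~\ref{thm:oneshot})}\label{app:oneshot}

\begin{proof}
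A channel $\mE$ into the battery defines the test $M=\mE^\dagger(\dm1)$, for which $\langle1|\mE(\rho)|1\rangle=\Tr[\rho M]$. If $\mE$ is Gibbs-preserving, then $\Tr[\tau M]=1/m$. If it is covariant, then $M$ is incoherent, because $\dm1$ is invariant under time evolution.

Conversely, every test with $\Tr[\tau M]=1/m$ arises from the Gibbs-preserving channel
\begin{equation}
\rho\mapsto\Tr[\rho M]\,\dm1+\Tr[\rho(I-M)]\,\dm0,
\end{equation}
which is covariant when $M$ is incoherent. Maximizing $m$ is therefore the same as minimizing $\Tr[\tau M]$ over feasible tests for GPO, and over feasible incoherent tests for GPC.
\end{proof}

\section{Asymptotic black box work extraction and the pinched Stein's lemma}\label{app:stein}

\subsection{One observable for the whole box (Proof of Lemma~\ref{lem:observable})}

\begin{proof}
Choose $\sigma\in K$ to minimize $D\big(\tfrac12(\mP(\sigma)+\tau)\big\|\tau\big)$, and set
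\begin{equation}
\omega=\tfrac12\big(\mP(\sigma)+\tau\big),\qquad L=\log\omega-\log\tau.
\end{equation}
The state $\omega$ is invertible and commutes with $H$, hence with $\tau$. Thus $L$ is incoherent and $\Tr[\tau e^L]=\Tr\omega=1$.

Let $\rho\in K$. Along the segment $\sigma+t(\rho-\sigma)$, the minimized function has derivative $\frac12\Tr[\mP(\rho-\sigma)(L+I)]=\frac12\Tr[(\rho-\sigma)L]$ at $t=0$. This derivative is nonnegative, so
\begin{equation}
\Tr[\rho L]\ge\Tr[\sigma L]=\Tr[\mP(\sigma)L]\ge D(\mP(\sigma)\|\tau)-\log2\ge D(\sigma\|\tau)-\log(2v).
\end{equation}
The second inequality holds because $\omega\ge\mP(\sigma)/2$ and these two operators commute. The third is \eqref{eq:mix}: the state $\mP(\sigma)$ is the average of the conjugates of $\sigma$ by the $v$ powers of the unitary $\sum_je^{2\pi ij/v}P_j$, which commutes with $\tau$.
\end{proof}

\subsection{The threshold test (Proof of Lemma~\ref{lem:test})}

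\begin{proof}
The Hamiltonian $H^{\times k}$ has at most $(k+1)^d$ distinct eigenvalues. Fix $k$ with $a:=D_k-\log[2(k+1)^d]>kr$, and let $L$ be given by Lemma~\ref{lem:observable} for $K=\mC(\mS_k)$. As $s\to+0$, we have $\Tr[\rho e^{-sL}]\le1-sa+O(s^2)$ uniformly in $\rho\in\mS_k$. We can therefore fix $s>0$ such that
\begin{equation}
c:=\sup_{\rho\in\mS_k}\Tr[\rho e^{-sL}]<e^{-skr}.
\end{equation}

Given $n$ systems, let $L_n$ be the sum of the copies of $L$ on the first $\ell=\lfloor n/k\rfloor$ blocks of $k$ systems. The projector $M_n=\{L_n\ge nr\}$ is incoherent, since $L_n$ is.

For $\rho\in\mS_n$ with $n\ge k$, Definition~\ref{def:closed}(b) gives $\Tr_{1,\dots,k}[(e^{-sL}\otimes I)\rho]=\lambda\rho'$ with $\lambda\ge0$ and $\rho'\in\mS_{n-k}$, where $\mS_0=\{1\}$. Taking the trace and using (a) shows that $\lambda\le c$. Removing the blocks one at a time, we obtain $\Tr[\rho e^{-sL_n}]\le c^\ell$. Markov's inequality now gives
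\begin{align}
\Tr[\tau^{\otimes n}M_n]&\le e^{-nr}\Tr[\tau^{\otimes n}e^{L_n}]=e^{-nr},\\
\Tr[\rho(I-M_n)]&\le e^{snr}\Tr[\rho e^{-sL_n}]\le e^{snr}c^{\ell}.
\end{align}
The last bound does not depend on $\rho$, and it tends to zero because $e^{skr}c<1$.
\end{proof}

\subsection{The converse and the value of the rate (Proof of Theorem~\ref{thm:main})}

The remaining steps are standard. The converse is that of Ref.~\cite{HP}, and the evaluations of $R$ follow Refs.~\cite{WT,BBH}.

\begin{proof}
Put $R=\limsup_kD_k/k$. For every $r<R$, the incoherent tests of Lemma~\ref{lem:test} are feasible for all large $n$. This proves the first inequality in \eqref{eq:stein}.

Next, let $M$ be feasible for $\mS_n$, and let $\rho\in\mC(\mS_n)$ attain $D_n$. Put $p=\Tr[\rho M]\ge1-\ve$ and $q=\Tr[\tau^{\otimes n}M]$. Measuring $\{M,I-M\}$ gives
\begin{equation}
D_n\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge(1-\ve)\log\frac1q-\log2.
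\end{equation}
Hence
\begin{equation}
D_H^\ve(\mP(\mS_n)\|\tau^{\otimes n})\le D_H^\ve(\mS_n\|\tau^{\otimes n})\le\frac{D_n+\log2}{1-\ve}.
\end{equation}
This completes \eqref{eq:stein}. Combined with the first inequality there, it also gives $\liminf_nD_n/n\ge(1-\ve)R$ for every $\ve$, so $D_n/n\to R$. Equation~\eqref{eq:rates} follows from Theorem~\ref{thm:oneshot} on letting $\ve\to+0$.

For $\mS_n=\mS_n^{\rm TP}(S)$, every single-system marginal of a state in $\mC(\mS_n)$ lies in $\mC(S)$, so $D_n\ge nD_1$ by \eqref{eq:super}. Equality holds because $\sigma^{\otimes n}\in\mC(\mS_n)$ for every $\sigma\in\mC(S)$.

If the real span of $\mS_n$ has dimension $J$, then by Carath\'eodory's theorem every mixture of states of $\mS_n$ is a mixture of at most $J+1$ of them. By \eqref{eq:mix} and continuity,
\begin{equation}
0\le\inf_{\rho\in\mS_n}D(\rho\|\tau^{\otimes n})-D_n\le\log(J+1),
\end{equation}
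which is $o(n)$ when $J$ is polynomially bounded. For i.i.d.\ boxes we have $J\le(n+1)^{d^2}$, since $\rho^{\otimes n}$ is a matrix-valued polynomial of degree $n$ in the $d^2$ real coordinates of $\rho$. The identity $D(\rho^{\otimes n}\|\tau^{\otimes n})=nD(\rho\|\tau)$ finishes the proof.
\end{proof}

\section{Asymptotic black box work extraction under thermal operations}\label{app:thermal}

\subsection{From a test to a thermal operation (Proof of Lemma~\ref{lem:thermal})}

\begin{proof}
Take $N$ pairs $A_iX_i$, each consisting of a copy of the system and a copy of the battery, with total Hamiltonian $H_{\rm tot}$. The input is $A_1$ and the output is $X_1$. Everything except $A_1$ belongs to the bath and starts in its Gibbs state. Let $\Pi_i$ be $\Pi$ acting on $A_i$, let $Q_i$ be $\dm1$ acting on $X_i$, and put
\begin{equation}
Z=\sum_{i=1}^N(Q_i-\Pi_i).
\end{equation}
All these operators commute with each other and with $H_{\rm tot}$.

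Let $V$ be a joint eigenspace of $H_{\rm tot}$ and $Z$, on which $Z=z$. It is invariant under each $\Pi_i$ and $Q_i$, and under permutations of the pairs. The $N$ terms of $Z$ therefore have the same trace on $V$, so that
\begin{equation}\label{eq:rank}
\rank(Q_1|_V)-\rank(\Pi_1|_V)=\frac zN\dim V.
\end{equation}
If $z\ge0$, we can thus choose a unitary on $V$ that maps the range of $\Pi_1|_V$ into the range of $Q_1|_V$. If $z<0$, choose the identity. The direct sum $U$ of these unitaries commutes with $H_{\rm tot}$, so it defines a thermal operation $\mE$. On every $V$ it satisfies
\begin{equation}\label{eq:operator}
U^\dagger Q_1U\ge\Pi_1-\{Z<0\}.
\end{equation}

In the initial state, $Z$ is distributed as a sum of $N$ independent variables with values in $[-1,1]$. All but the first have mean $g=1/m-\Tr[\tau\Pi]>0$. Whatever the input $\rho$, the mean of $Z$ is at least $(N-1)g-1$ and its variance is at most $N$. Taking the expectation of \eqref{eq:operator} and using Chebyshev's inequality, we find for $(N-1)g>1$ that
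\begin{equation}
\langle1|\mE(\rho)|1\rangle\ge\Tr[\rho\Pi]-\frac{N}{[(N-1)g-1]^2}.
\end{equation}
The last fraction is below $\delta$ for large $N$.
\end{proof}

\subsection{The rate (Proof of Theorem~\ref{thm:thermal})}

\begin{proof}
We have $0\le\beta W_{\rm TO}(\{\mS_n\})\le\beta W_{\rm GPO}(\{\mS_n\})=R$, so we may assume $R>0$. Fix $0<\ve<1$ and $0<r'<r<R$. For large $n$, the projector $M_n$ of Lemma~\ref{lem:test} accepts every state of $\mS_n$ with probability at least $1-\ve/2$. Apply Lemma~\ref{lem:thermal} to the $n$ systems with $\Pi=M_n$, $m=e^{nr'}$, and $\delta=\ve/2$. This gives $\beta W^\ve_{\rm TO}(\mS_n)\ge nr'$, and $r'<R$ was arbitrary.
\end{proof}

\section{The limit at fixed error (Proof of Proposition~\ref{pro:fixed})}\label{app:fixed}

The strong converse of Ogawa and Nagaoka~\cite{ON} states that $\limsup_n\frac1nD_H^\ve(\sigma^{\otimes n}\|\tau^{\otimes n})\le D(\sigma\|\tau)$ for every state $\sigma$ and $0<\ve<1$. A test that is feasible for $\mS_n$ is feasible for each state of $\mC(\mS_n)$. By \eqref{eq:stein}, it therefore suffices to find a state $\sigma$ with
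\begin{equation}\label{eq:iid}
D(\sigma\|\tau)=R\qquad\text{and}\qquad\sigma^{\otimes n}\in\mC(\mS_n)\quad\text{for all }n.
\end{equation}
For tensor-product boxes, which are the setting of Lemma~5 of Ref.~\cite{WT}, take the minimizer in $\mC(S)$. For i.i.d.\ boxes, take a minimizer in the closure of $S$. For general boxes we adapt the extreme point argument for the quantum de Finetti theorem~\cite{Stormer}. Related single-letter formulas appear in Sec.~4.7 of Ref.~\cite{BL}.

\begin{proof}
By linearity and compactness, the sets $\mC(\mS_n)$ inherit both closure assumptions. Let $\mathcal K$ be the set of sequences $\boldsymbol\rho=(\rho_n)_{n\ge1}$ in which $\rho_n\in\mC(\mS_n)$ is permutation invariant and is the marginal of $\rho_{n+1}$. This set is convex, and compact in the product topology. By \eqref{eq:super} and Fekete's lemma,
\begin{equation}
f(\boldsymbol\rho):=\lim_{n\to\infty}\frac1nD(\rho_n\|\tau^{\otimes n})=\sup_n\frac1nD(\rho_n\|\tau^{\otimes n}).
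\end{equation}
The first expression shows that $f\ge R$ on $\mathcal K$ and, by \eqref{eq:mix}, that $f$ is affine. The second shows that $\mathcal F=\{\boldsymbol\rho\in\mathcal K\mid f(\boldsymbol\rho)\le R\}$ is compact.

The set $\mathcal F$ is nonempty. Indeed, by convexity $D_N$ is attained at a permutation-invariant state. By \eqref{eq:super}, its marginal on $n\le N$ systems has relative entropy at most $D_N/\lfloor N/n\rfloor$, which tends to $nR$ as $N\to\infty$. Along a diagonal subsequence these marginals converge for every $n$, and their limits form an element of $\mathcal F$.

Choose $\boldsymbol\rho\in\mathcal F$ to maximize $\Tr[\rho_1^2]$, and let $0<E<I$ act on $k$ systems. For every $n$, condition $\rho_{k+n}$ on the outcome of $\{E,I-E\}$ on its first $k$ systems. This writes
\begin{equation}
\boldsymbol\rho=p\boldsymbol\rho'+(1-p)\boldsymbol\rho'',\qquad p=\Tr[\rho_kE]\in(0,1),\qquad\boldsymbol\rho',\boldsymbol\rho''\in\mathcal K.
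\end{equation}
Since $f$ is affine and at least $R$, both $\boldsymbol\rho'$ and $\boldsymbol\rho''$ lie in $\mathcal F$. Strict convexity of $\rho_1\mapsto\Tr[\rho_1^2]$ then forces $\rho_1'=\rho_1$, that is,
\begin{equation}
\Tr_{1,\dots,k}[(E\otimes I)\rho_{k+1}]=\Tr[\rho_kE]\,\rho_1.
\end{equation}
Such operators $E$ span all operators on $k$ systems, so $\rho_{k+1}=\rho_k\otimes\rho_1$ for every $k$. Thus $\rho_n=\rho_1^{\otimes n}$, and $\sigma=\rho_1$ satisfies \eqref{eq:iid} because $f(\boldsymbol\rho)=R$.
\end{proof}

\end{document}
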